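# Fault-tolerant polynomial characteristic sets for DFA identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, López and Vázquez de Parga proved that state merging with a data-independent promotion order has polynomial characteristic sets, whatever the merging order. Their theorem needs every string of the set to be present and every input label to be correct. We remove both requirements. From any of their algorithms and any bound $t\ge1$ we obtain, with overhead polynomial in $t$ and the input, an algorithm with the following property. Each $n$-state language over $k$ letters has a set of $O(k^2t^3n^3)$ strings such that, after arbitrary additions and up to $t$ omissions or wrong labels, the output is correct on every string except possibly the faulty ones. No algorithm can guarantee fewer than $t$ errors, and none has such polynomial sets without knowing $t$.

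*Keywords:* DFA identification, grammatical inference, characteristic sets, noisy data

## 1. Introduction

A *Grammatical Inference* (GI) algorithm receives labelled strings and returns a hypothesis about the language they come from. Its need for data is usually measured by *characteristic sets*: finite sets of examples whose presence in the input forces a correct answer [1,2].

The best known algorithms for regular languages, *RPNI* [3] and *Blue-Fringe* [4], work on the prefix tree of the sample. They repeatedly merge a state into the hypothesis or promote it to a new state. De la Higuera et al. [5] showed that data-driven choices may require exponential characteristic sets. García, López and Vázquez de Parga [6, Theorem 3] then proved that polynomial sets exist for every merging order, provided that the promotion order does not depend on the data. Polynomial characteristic sets have since been obtained for classes of symbolic automata, $\omega$-automata and register automata [7–9].

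These results assume that the input contains the whole set and has no wrong label. Noise has been approached by relaxing the merge test statistically [10], and by searching for a smallest automaton that misclassifies few examples [11]. Polynomial guarantees are known for learners that ask membership queries, under random [12] or malicious [13] errors. Such a learner chooses its next question after seeing the corrupted answers, whereas a characteristic set is fixed before the faults are placed. To our knowledge, no earlier result gives all regular languages characteristic sets that survive $t$ faults and have size polynomial in $t$ and the number of states.

In this paper we extend the theorem of [6] to faulty data. When the states of the target are well separated, a tolerant merge test is enough (Proposition 1). In general it is not, and neither is the smallest automaton with few errors (Examples 2 and 3). Our main result, Theorem 8, covers every regular language, every fixed promotion order and every merging order. It runs the given algorithm on parts of the sample and tests the automata obtained. The tests rest on a lemma that locates the first $j$ differences between any two regular languages (Lemma 5). The case $t=0$ is the theorem of [6].

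## 2. Definitions and notation

Let $\Sigma$ be an alphabet with $k$ letters, $\lambda$ the empty string, and $Pr(X)$ the set consisting of $\lambda$ and the prefixes of the strings in $X$. The *canonical order* $<$ compares strings first by length and then alphabetically, so $u<v$ implies $xuy<xvy$. The *first $j$ strings* of a set are taken in this order, and are the whole set if it has fewer than $j$ elements. The symbol $\triangle$ denotes symmetric difference.

We write $L(x)=+$ if $x\in L$ and $L(x)=-$ otherwise. The *residual* of $u$ is $u^{-1}L=\{y:uy\in L\}$. The residuals of a regular language are the states of its minimal complete DFA, and we say that $L$ has $n$ states if it has $n$ residuals. Each residual then has at most $n$ states.

A *sample* $D$ assigns a label $D(x)\in\{+,-\}$ to each string of a finite set $dom(D)$. The sample $u^{-1}D$ gives $y$ the label $D(uy)$ whenever the latter is defined.

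Given a language $L$ and a finite set of strings $C$, a string $x$ is a *fault of $D$ with respect to $(L,C)$* if

- $x\in dom(D)$ and $D(x)\neq L(x)$ (a wrong label), or
- $x\in C$ and $x\notin dom(D)$ (an omission).

Note that wrong labels may occur outside $C$, and that the number of correct additional examples is not limited.

The set $C$ is *$t$-characteristic* for an algorithm and $L$ if, on every sample with at most $t$ faults, the output agrees with $L$ on every string of $\Sigma^*$ that is not a fault. For $t=0$ this is the usual requirement that every correct sample containing $C$ yields $L$.

## 3. Convergence of GI algorithms using faulty data

We first add a tolerance to the scheme of [6] and see how far it goes. We then construct test sets and use them to prove the main result.

### 3.1. A framework with tolerance

Algorithm 3.1 starts from the prefix tree of the sample. A state is *blue* if it is a non-red successor of a red state. The root is named $\lambda$, and the blue $a$-successor of the red state $u$ is named $ua$. Merges are deterministic: identifying two states also identifies their successors under each letter.

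The *cost* of a machine is the least number of examples misclassified by a labelling of its states. A blue state and a red state are *mergeable* if merging them gives a machine of cost at most $t$.

**Algorithm 3.1** State merging with tolerance $t$.

```
Input: a sample D, a fixed total order ≺ on Σ*, a tolerance t
1: M = prefix tree of D;  red = {λ}
2: while there is a blue state do one of the following,
   chosen by any criterion:
3:    merge any mergeable pair of a blue and a red state
4:    promote the ≺-first of the blue states that are
      mergeable with no red state
5: make final the states reached by more positive than negative examples
6: return M
```

With tolerance $0$, these are the algorithms of [6, Theorem 3]. The next proof follows the one given there, with redundant suffixes.

For a language $L$ with $n$ states, let $S_j(L)$ consist of the first $j$ strings leading to each state. Let $E_j(L)$ consist of $\lambda$ and the first $j$ strings of $K\triangle K'$, for all residuals $K,K'$ of $L$. Both sets have at most $jn$ elements (see Lemma 4).

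**Proposition 1.** *Let $L$ have $n$ states, and suppose that any two distinct residuals differ on more than $4t$ strings. For each order $\prec$ there is a set $C$ of $O(k(t+1)n^2)$ strings such that, on every sample with at most $t$ faults, every run of Algorithm 3.1 returns the transition graph of the minimal DFA of $L$. Each state reached by more than $2t$ strings of $\Sigma^*$ is labelled correctly.*

**Proof.** Start with $S=\{\lambda\}$ and, while possible, add the $\prec$-first string of $S\Sigma$ whose residual is not yet represented in $S$. Let $E$ consist of $E_{4t+1}(L)$ and the first $t+1$ strings of $\Sigma^*$. Put
$$C=S\,\Sigma^{\le1}E\ \cup\ S_{2t+1}(L).$$
We prove by induction that strings leading to the same state of $M$ have the same residual, and that the red names are the earliest strings added to $S$.

Let $u$ be red and $a\in\Sigma$. Some string of $uaE$ is in the sample, so $u$ has an $a$-successor. Suppose that it is blue, and let $v$ be red. If $ua$ and $v$ have the same residual, their merge preserves the invariant. Labelling the states according to $L$ then shows that the cost is at most $t$.

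If the residuals differ, there are $4t+1$ suffixes $y\in E$ with $L(uay)\ne L(vy)$. A string belongs to at most two of the pairs $(uay,vy)$, so at least $2t+1$ pairs contain no fault. After the merge, any labelling misclassifies a member of each such pair, and hence at least $t+1$ examples.

Thus the promotable states are exactly the strings $ua$, with $u$ red, that have a new residual. The one promoted is the next string of $S$, which completes the induction. At the end all transitions exist and join red states, so $M$ has the required graph. A state reached by more than $2t$ strings receives at least $t+1$ correct labels and at most $t$ wrong ones. □

For $t=0$ both conditions on states always hold. In that case $C$ contains $\lambda$ and has at most $(kn+2)n$ strings. They have length at most $2n$, since distinct residuals differ on a string shorter than $n$.

For $t\geq1$, the separation hypothesis excludes languages as simple as $\{b\}$ and $\Sigma^*a$. The next two examples, over $\Sigma=\{a,b\}$, show that the general case needs another method.

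**Example 2.** Take any finite sample whose strings have $P$ prefixes, and add $a^N$ as a positive example, with $N>2P$. In every run of Algorithm 3.1, with any tolerance, the final path of $a^N$ contains a cycle.

Indeed, suppose that it does not. Then the path has two consecutive states $p,q$ that no other example visits, and $q$ was promoted as the $a$-successor of $p$. Merging $q$ into $p$ at that moment would only have created a loop and moved the end of $a^N$ to $p$. This does not increase the cost, so $q$ could not have been promoted.

With tolerance $0$ the string $a^N$ is accepted. Hence, for $L=\emptyset$, one wrong label makes every algorithm of [6] misclassify infinitely many strings, whichever finite set of correct examples was supplied.

With tolerance $1$, take $L=\{b\}$, include $\lambda,b,bb$ in the sample, and first merge $b$ with $\lambda$. This uses the whole tolerance. Again $a^N$ is accepted and the output language is infinite.

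**Example 3.** Consider an algorithm that returns a smallest DFA misclassifying at most one example. Let $L=\{a^{m+2}\}$, and take any correct sample that contains $a^{m+2}$ and has fewer than $2^m$ strings. Some $w\in\Sigma^m$ is a prefix of none of them. Add $waa$ as a positive example.

The DFA for $w\Sigma^*$ has $m+2$ states and makes one mistake. The output therefore has at most $m+2$ states, and it accepts one of the two positive examples. Both have length $m+2$, so its language is infinite. Even exhaustive search thus needs exponential data to withstand one fault.

### 3.2. Test sets

For a regular language $K$ and $j\geq1$, define
$$T_j(K)=S_j(K)\,\Sigma^{\le1}\,E_{2j}(K).$$
This is a redundant form of the test suites of Vasilevskii and Chow [14,15].

**Lemma 4.** *If $K$ has $n$ states, then $|S_j(K)|\le jn$ and $|E_j(K)|\le jn$. The set $T_j(K)$ has between $j$ and $2(k+1)j^2n^2$ strings, of length at most $3jn^2$. It can be computed from the minimal DFA in time polynomial in $j,k,n$.*

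**Proof.** The bound on $S_j(K)$ is immediate. For $E_j(K)$ we adapt the layering used for sparse connectivity certificates [16]. Keep $j$ partitions of the set of residuals, each initially with one block, and scan $\Sigma^*$ in canonical order. If a string separates two residuals that share a block in some partition, use it to refine one such partition. At most $j(n-1)$ strings are ever used.

Let $y$ be among the first $j$ strings separating two given residuals. Fewer than $j$ earlier strings separate them, so they still share a block in some partition, and $y$ is used. Hence $|E_j(K)|\le j(n-1)+1\le jn$. This gives the upper bound on $|T_j(K)|$. The lower bound holds because $S_j(K)$ contains the first $j$ strings of $\Sigma^*$.

Each of the first $j$ strings accepted by an $m$-state DFA is shorter than $jm$. Otherwise its path visits a state $j+1$ times, and deleting loops gives $j$ shorter accepted strings. These first strings can be listed in polynomial time from a table recording, for each $i<jm$, which states reach a final state in exactly $i$ steps. Apply this with $m=n$ for $S_j(K)$, and to the product automaton, with $m=n^2$, for $E_{2j}(K)$. □

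The structure of the least difference between two automata is known from learning with smallest counterexamples [17,18]. The next lemma describes the first $j$ differences. It assumes no relation between the sizes of the two automata.

**Lemma 5.** *For all regular languages $K,K'$, the first $j$ strings of $K\triangle K'$ belong to $T_j(K)\cup T_j(K')$.*

**Proof.** Write $\Delta=K\triangle K'$, and let $x\in\Delta$ have at most $j-1$ predecessors in $\Delta$. If $x\in S_j(K)\cap S_j(K')$, we are done. Otherwise write $x=uay$, where $a\in\Sigma$ and $ua$ is the shortest prefix of $x$ outside this intersection. By symmetry, assume $ua\notin S_j(K)$. Since $u\in S_j(K')$, it suffices to prove that $y\in E_{2j}(K')$.

There are $j$ strings $v<ua$ with $v^{-1}K=(ua)^{-1}K$. The corresponding strings $vy$ are distinct and precede $x$, so one of them is outside $\Delta$. For that $v$,
$$K'(vy)=K(vy)=K(uay)\ne K'(uay).$$
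Thus $y$ belongs to $Y=v^{-1}K'\,\triangle\,(ua)^{-1}K'$.

Let $y'\in Y$ with $y'<y$. The strings $vy'$ and $uay'$ have equal labels in $K$ and different labels in $K'$, so one of them is in $\Delta$. Both precede $x$. Each predecessor of $x$ in $\Delta$ arises in this way from at most two strings $y'$. Therefore $y$ has at most $2(j-1)$ predecessors in $Y$, and $y\in E_{2j}(K')$. □

From now on, fix $t$ and write $T(K)=T_{2t+1}(K)$. Given a sample $D$, say that a pair $(u,K)$ *passes* if $u^{-1}D$ has at most $t$ faults with respect to $(K,T(K))$. This can be checked without knowing the target. The following property is a fault-tolerant analogue of non-clashing teaching [19].

**Lemma 6.** *Let $D$ have at most $t$ faults with respect to $(L,C)$, and suppose that $u\,T(u^{-1}L)\subseteq C$. Then $(u,u^{-1}L)$ passes. Moreover, every passing pair $(u,K)$ satisfies*
$$K\,\triangle\,u^{-1}L\ \subseteq\ T(K)\cup T(u^{-1}L).$$

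**Proof.** Put $K'=u^{-1}L$. If $y$ is a fault of $u^{-1}D$ with respect to $(K',T(K'))$, then $uy$ is a fault of $D$. Hence $(u,K')$ passes.

Let $y$ belong both to $K\triangle K'$ and to $T(K)\cup T(K')$. If $uy\in dom(D)$, its label contradicts $K$ or $K'$. Otherwise $y$ is omitted from one of the two test sets. In either case $y$ is a fault for one of the two passing pairs, so there are at most $2t$ such strings.

By Lemma 5, $K\triangle K'$ cannot then have $2t+1$ elements. All its elements are therefore among its first $2t+1$, and Lemma 5 gives the inclusion. □

### 3.3. A result for all regular languages

Let $\mathcal A$ be any instance of Algorithm 3.1 with tolerance $0$. Put $\mathcal A_0=\mathcal A$, and for $t\ge1$ let $\mathcal A_t$ be Algorithm 3.2. It fits candidates to subsamples and checks them against the data, a principle familiar from robust estimation [20]. All its candidates are produced by $\mathcal A$.

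**Algorithm 3.2** The fault-tolerant version $\mathcal A_t$ of $\mathcal A$.

```
Input: a sample D and a bound t
1: Candidates = { language returned by A on D }
2: for all u ∈ Pr(dom(D)) and all ℓ up to the greatest length in dom(D) do
3:    run A on the examples of u⁻¹D of length at most ℓ
4:    add the language returned to Candidates
5: list the passing pairs (u,K), with u ∈ Pr(dom(D)) and K ∈ Candidates,
   by nondecreasing length of u
6: return the minimal DFA of the language R defined below
```

A listed pair $(u,K)$ *applies* to a string $z$ if $z=uy$ with $y\notin T(K)$. The language $R$ is defined as follows.

1. If $z\in dom(D)$, then $R(z)=D(z)$.
2. Otherwise, if $(u,K)$ is the first pair that applies to $z=uy$, then $R(z)=K(y)$.
3. If neither case holds, $z$ is classified by the output of $\mathcal A$ on $D$.

Thus a listed pair never decides its own missing tests. If no pair passes, the answer of $\mathcal A$ is kept.

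**Lemma 7.** *The language $R$ is regular. Algorithm 3.2 makes polynomially many calls to $\mathcal A$, and otherwise runs in time polynomial in $k$, $t$ and the size of $D$.*

**Proof.** There are quadratically many calls, and each candidate has at most $|Pr(dom(D))|+1$ states. By Lemma 4, line 5 takes polynomial time. So does the construction of
$$W=Pr\Big(dom(D)\cup\bigcup_{(u,K)\text{ listed}}u\,T(K)\Big).$$
Let $x\in W\Sigma\setminus W$. No string of $x\Sigma^*$ belongs to $W$. The pairs that apply to such a string are exactly the listed pairs whose first component is a prefix of $x$. Hence one candidate decides all of $x\Sigma^*$, and $x^{-1}R$ is a residual of that candidate.

A DFA for $R$ is obtained from the tree $W$ by directing each missing transition to the corresponding state of a candidate. It has polynomial size and can be minimized in polynomial time. □

We now build the set for a target $L$ with $n$ states. Call a residual *light* if it is the residual of at most $t$ strings, and *heavy* otherwise. Strings are called light or heavy according to their residuals. Extensions of heavy strings are heavy. There are at most $tn$ light strings, and each is shorter than $n$, because its path cannot contain a cycle. Let
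$$U=\{\lambda\}\cup\{ua: u\text{ is light},\ a\in\Sigma\}.$$
This set has at most $ktn+1$ elements. It contains all light strings and the shortest heavy prefix of each heavy string.

For each heavy residual $K$, let $C_K$ be the set given by Proposition 1 for $K$ with tolerance $0$. Choose strings $v_{K,0},\dots,v_{K,t}$ with residual $K$ such that the sets $v_{K,i}\Sigma^{\le2n}$ are pairwise disjoint. This is always possible:

- If finitely many strings have residual $K$, they are shorter than $n$ and none is a proper prefix of another. Any $t+1$ of them will do.
- Otherwise, pumping gives strings $x,w,x'$, with $1\le|w|\le n$ and $|xx'|\le2n$, such that every $xw^ix'$ has residual $K$. Take $v_{K,i}=xw^{i(2n+1)}x'$. Their lengths differ by more than $2n$.

Finally, put
$$C=\bigcup_{u\in U}u\,T(u^{-1}L)\ \cup\ \bigcup_{K\text{ heavy}}\ \bigcup_{i=0}^{t}v_{K,i}\,C_K. \tag{1}$$

**Theorem 8.** *Let $\mathcal A$ be an instance of Algorithm 3.1 with tolerance $0$, any fixed promotion order and any merging order, and let $t\geq0$. Every regular language with $n$ states has a $t$-characteristic set for $\mathcal A_t$ consisting of $O(k^2(t+1)^3n^3)$ strings of length $O((t+1)n^2)$. The set does not depend on the merging order.*

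**Proof.** The case $t=0$ follows from Proposition 1. For $t\ge1$ take the set (1), whose definition does not involve the merging order. By Lemma 4,
$$|C|\le 2(ktn+1)(k+1)(2t+1)^2n^2+(t+1)(kn+2)n^2.$$
The bound on lengths follows from the same lemma and the choice of the strings $v_{K,i}$. Let $D$ have at most $t$ faults with respect to $(L,C)$.

We first show that every heavy residual $K$ is a candidate. One of the $t+1$ disjoint sets $v_{K,i}\Sigma^{\le2n}$ contains no fault. Write $v$ for the corresponding string $v_{K,i}$. Since $\lambda\in C_K$, we have $v\in dom(D)$. The examples of $v^{-1}D$ of length at most $2n$ form a correct sample of $K$ that contains $C_K$. This sample occurs in line 3, and $\mathcal A$ returns $K$ on it, whatever its merging order.

Now let $z$ be a string that is not a fault. If $z\in dom(D)$, then $R(z)=D(z)=L(z)$. Suppose that $z\notin dom(D)$. Since $z$ is not an omission, $z\notin C$. As $U\subseteq C$, the string $z$ is heavy. Let $u_*$ be its shortest heavy prefix, and let $K_*=u_*^{-1}L$. All prefixes of $u_*$, including itself, belong to $U$.

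The set $u_*T(K_*)$ is contained in $C$ and has more than $t$ strings, so $u_*\in Pr(dom(D))$. The language $K_*$ is a candidate, and $(u_*,K_*)$ passes by Lemma 6. This pair is therefore listed. It applies to $z$ because $z\notin C$.

Let $(u,K)$ be the first pair that applies to $z$, and write $z=uy$. Then $|u|\le|u_*|$, so $u\in U$ and $u\,T(u^{-1}L)\subseteq C$. We have $y\notin T(K)$ because the pair applies, and $y\notin T(u^{-1}L)$ because $z\notin C$. By Lemma 6, $K$ and $u^{-1}L$ agree on $y$. Hence $R(z)=K(y)=L(z)$. □

If there are no omissions, the output is the minimal DFA of $L\triangle F$, where $F$ is the set of wrongly labelled strings. It does not change when correct examples are added. Note also that the proof uses $\mathcal A$ only through the sets $C_K$. With $2n$ replaced by a bound on their string lengths, it applies to every DFA learner that has polynomial characteristic sets.

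**Example 9.** Return to $L=\{b\}$ and $t=1$. The light strings are $\lambda$ and $b$, the only heavy residual is $\emptyset$, and $U=\{\lambda,a,b,ba,bb\}$. Label the set (1) correctly and add a long positive example $a^N$. The pair $(\lambda,\emptyset)$ has two faults and is rejected, while $(a,\emptyset)$ has one and passes. By Theorem 8 the output is $\{b,a^N\}$, in contrast with the infinite language of Example 2.

For many targets the remaining errors can be removed. Badr et al. [21] give a polynomial-time *hyper-minimization* algorithm. Given a DFA, it returns one with the fewest states among those whose language differs from the given one on finitely many strings.

**Corollary 10.** *Suppose that the initial state of the minimal DFA of $L$ lies on a cycle, and that every other residual differs from $L$ on infinitely many strings. Then $\mathcal A_t$, followed by hyper-minimization, returns exactly that DFA on every sample with at most $t$ faults with respect to $L$ and the set of Theorem 8.*

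**Proof.** By Theorem 8, the final automaton has at most $n$ states, and its language $L'$ differs from $L$ on finitely many strings. Let $w\ne\lambda$ satisfy $w^{-1}L=L$. For large $i$ we have $(w^i)^{-1}L'=L$, so the residuals of $L'$ are exactly the $n$ residuals of $L$. In particular $L'$ is one of them, and the hypothesis gives $L'=L$. □

### 3.4. Limits of fault tolerance

Theorem 8 allows $t$ errors in the output and supplies $t$ to the algorithm. Both features are unavoidable, even with unlimited computation.

**Proposition 11.**

1. *For any algorithm, any $t$ and any choice of finite sets $C_L$, there are a regular language $L$ and a sample with at most $t$ faults with respect to $(L,C_L)$ on which the output misclassifies at least $t$ strings.*
2. *If $k\ge2$, no algorithm that receives only the sample has $t$-characteristic sets of size polynomial in $n+t$ for all $t$ and all regular languages.*

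**Proof.** For the first claim, let $X$ be a set of $2t$ strings. On $C_\emptyset\cup C_X\cup X$, label $t$ strings of $X$ as positive and all the others as negative. This sample has $t$ faults for each of the targets $\emptyset$ and $X$. Any output differs from one of them on at least $t$ strings.

For the second, suppose that the sets have at most $p(n+t)$ strings, where $p$ is a nondecreasing polynomial with integer coefficients. Put $t=p(m+2)$, with $m$ so large that $p(t+1)<2^m$. Let $C$ be a $t$-characteristic set for $\emptyset$ with at most $p(t+1)$ strings. Some $w\in\Sigma^m$ is a prefix of no string of $C$.

The language $w\Sigma^*$ has $m+2$ states, so it has a $0$-characteristic set $C'$ with at most $t$ strings. Label $C\cup C'$ according to $w\Sigma^*$. The output must then be $w\Sigma^*$. The same sample has at most $t$ faults with respect to $(\emptyset,C)$, so the output must also be finite, a contradiction. □

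## 4. Conclusions

Polynomial convergence under arbitrary merging orders does not require perfect data. Every algorithm covered by the theorem of [6] has a version that withstands $t$ adversarial omissions and wrong labels, with data and overhead polynomial in $t$. Each fault affects at most the string on which it occurs. Some change to the algorithms is necessary, since a single wrong label can otherwise cause infinitely many errors.

We do not claim that the exponents in Theorem 8 are optimal. In particular, it remains open whether the linear dependence on $t$ in Proposition 1 can be attained, with a factor polynomial in $n$, for all regular languages.

## References

[1] E.M. Gold, Complexity of automaton identification from given data, Information and Control 37 (1978) 302–320.

[2] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Machine Learning 27 (1997) 125–138.

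[3] J. Oncina, P. García, Inferring regular languages in polynomial updated time, in: Pattern Recognition and Image Analysis, World Scientific, 1992, pp. 49–61.

[4] K.J. Lang, B.A. Pearlmutter, R.A. Price, Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm, in: ICGI-98, LNAI 1433 (1998) 1–12.

[5] C. de la Higuera, J. Oncina, E. Vidal, Identification of DFA: data-dependent versus data-independent algorithms, in: ICGI-96, LNAI 1147 (1996) 313–325.

[6] P. García, D. López, M. Vázquez de Parga, Polynomial characteristic sets for DFA identification, Theoretical Computer Science 448 (2012) 41–46.

[7] D. Fisman, H. Frenkel, S. Zilles, Inferring symbolic automata, Logical Methods in Computer Science 19 (2) (2023) 5:1–5:37.

[8] D. Angluin, D. Fisman, Constructing concise characteristic samples for acceptors of omega regular languages, Logical Methods in Computer Science 20 (4) (2024) 10:1–10:59.

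[9] M. Balachander, E. Filiot, R. Gentilini, Passive learning of regular data languages in polynomial time and data, in: CONCUR 2024, LIPIcs 311, article 10.

[10] M. Sebban, J.-C. Janodet, On state merging in grammatical inference: a statistical approach for dealing with noisy data, in: ICML 2003, pp. 688–695.

[11] V. Ulyantsev, I. Zakirzyanov, A. Shalyto, BFS-based symmetry breaking predicates for DFA identification, in: LATA 2015, LNCS 8977, pp. 611–622.

[12] D. Ron, R. Rubinfeld, Learning fallible deterministic finite automata, Machine Learning 18 (1995) 149–185.

[13] D. Angluin, M. Kriķis, R.H. Sloan, G. Turán, Malicious omissions and errors in answers to membership queries, Machine Learning 28 (1997) 211–255.

[14] M.P. Vasilevskii, Failure diagnosis of automata, Cybernetics 9 (1973) 653–665.

[15] T.S. Chow, Testing software design modeled by finite-state machines, IEEE Transactions on Software Engineering 4 (1978) 178–187.

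[16] H. Nagamochi, T. Ibaraki, A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph, Algorithmica 7 (1992) 583–596.

[17] O.H. Ibarra, T. Jiang, Learning regular languages from counterexamples, Journal of Computer and System Sciences 43 (1991) 299–316.

[18] A. Birkendorf, A. Böker, H.U. Simon, Learning deterministic finite automata from smallest counterexamples, SIAM Journal on Discrete Mathematics 13 (2000) 465–491.

[19] D. Kirkpatrick, H.U. Simon, S. Zilles, Optimal collusion-free teaching, in: ALT 2019, PMLR 98, pp. 506–528.

[20] M.A. Fischler, R.C. Bolles, Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography, Communications of the ACM 24 (1981) 381–395.

[21] A. Badr, V. Geffert, I. Shipman, Hyper-minimizing minimized deterministic finite state automata, RAIRO Theoretical Informatics and Applications 43 (2009) 69–94.
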